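# NON-SOLID SPACES OF MEASURABLE FUNCTIONS ON WHICH LOCALLY LIPSCHITZ INTEGRAL FUNCTIONALS ARE GLOBALLY LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\Omega,\mu)$ be an atomless separable $\sigma$-finite measure space and $E$ a separable Banach space. Let $Y$ be a quasi-regular Banach $M$-space of functions $\Omega\to E$ satisfying a non-degeneracy condition $(M)$, for instance $L^p(E)$ with $1\le p<\infty$ or the Orlicz space $\exp L^2$. We construct a Banach $M$-space $X$ of functions $\Omega\to E\times\mathbb R$ whose elements with zero last coordinate form $Y$, isometrically, and which has the following property. If $g$ is a Carathéodory function and $G(x)=\int_\Omega g(s,x(s))\,d\mu(s)$ is $C$-Lipschitz on one ball of $X$, then $G$ is $C$-Lipschitz on all of $X$. In particular, Clarke's generalized gradient $\partial_Cg(s,u)$ has a majorant independent of $u$. An integral functional on $Y$ has a $C$-Lipschitz integral extension to $X$ if and only if its $1$-summing constant is at most $C$. It follows that $m-1$ is the sharp factor in McShane's extension theorem for integral functionals on sections of Banach $M$-spaces of $\mathbb R^m$-valued functions, $m\ge2$.

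2020 *Mathematics Subject Classification*: Primary 46E30, 49J52; Secondary 47H30, 46E40, 47B10.

*Key words and phrases*: locally Lipschitz integral functional, generalized gradient, Banach $M$-space, non-solid generalized Orlicz space, Köthe–Bochner space, summing norm, needle point.

**Introduction.** This paper concerns the supply of locally Lipschitz integral functionals on a non-solid space (Theorem 3.2 in Section 3, Theorems 4.1–4.2 in Section 4). Nguyêñ and Pączka [13] studied Clarke's generalized gradients of such functionals on arbitrary Banach $M$-spaces of $\mathbb R^m$-valued functions. Their majorant conditions allow $\partial_Cg(s,u)$ to grow with $u$, as is needed for problems with exponential nonlinearities. We ask how much growth a non-solid space actually admits. Suppose that its restriction to one coordinate axis is $L^2$, or $\exp L^2$. *Do the locally Lipschitz integral functionals on this section come from locally Lipschitz integral functionals on the whole space?*

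For a solid space of $\mathbb R^m$-valued functions the answer is yes: compose the integrand with a linear projection. For non-solid generalized Orlicz spaces over an atomless measure it is also yes, near zero (Theorem 6.1). In general the answer is no, in the strongest sense. Over an atomless separable measure, every quasi-regular space $Y$ satisfying the condition $(M)$ of Section 1 is a hyperplane section of a space $X$ on which the local Lipschitz constant of an integral functional, at any point, equals its global Lipschitz constant (Theorem 3.2). Thus $\int y^2\,d\mu$ need not extend from $L^2$, even locally, when a single coordinate is added. The same $X$ is the worst possible enlargement of $Y$ for all integral functionals at once, and we compute the exact extension constant of each of them (Corollary 4.3).

On $L^p$ the Lipschitz property is governed by growth conditions of order $p-1$; see Clarke [3, Theorem 2.7.5] and Giner [7], and [15] for Musielak–Orlicz spaces. So the coincidence of the local and global properties is familiar for $L^1$ over an atomless measure, and it fails on $L^p$ for $p>1$. The recent subdifferential formulas of Evgeniev [5] also concern Lebesgue spaces. For the structure of Banach $M$-spaces see [12], and also Nieraeth [14], where they appear as directional Banach function spaces. Kalton's twisted sums [8] show that a section need not be the range of a bounded projection commuting with $L^\infty$, but this obstructs only linear extension. The McShane-type theorems of [2] treat maps with *values* in function spaces. We have not found our question in the literature.

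The main borrowed tool is the needle point method, invented by Roberts [16] to construct compact convex sets without extreme points (see also [9]). From it we take Lemma 2.1 and the scheme of enlarging a convex set step by step. Our summing constant is an $L^\infty$-module analogue of the summing norms in [4, 6].

Section 1 fixes the terminology and Section 2 contains three lemmas. The space $X$ is constructed in Section 3, and the extension problem is solved in Section 4. Section 5 gives the sharp constants for Köthe–Bochner sections. Section 6 treats non-solid generalized Orlicz spaces.

## 1. Terminology and known facts

Throughout, $(\Omega,\mathfrak A,\mu)$ is a complete $\sigma$-finite measure space, $\mathbb P$ is a fixed probability measure with the same null sets, and $E,F$ are real separable Banach spaces. The space $L^0(\Omega,F)$ carries the topology of convergence in $\mathbb P$-measure. We write $A^c=\Omega\setminus A$.

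A Banach space $X\subset L^0(\Omega,F)$ is a *Banach $M$-space* if $\alpha x\in X$ and $\|\alpha x\|_X\le\|\alpha\|_\infty\|x\|_X$ for all $\alpha\in L^\infty$ and $x\in X$. We use the condition

$(M)$ The inclusion $X\subset L^0(\Omega,F)$ is continuous, and there is a measurable $\omega:\Omega\to(0,\infty)$ such that $\|x(s)\|_F\le\omega(s)$ a.e. implies $x\in X$ and $\|x\|_X\le1$.

It holds for Köthe–Bochner spaces with support $\Omega$ and for Banach $M$-spaces with $(M_\infty)$ of [13]. For $F=\mathbb R^m$ it holds whenever the vector support is $\mathbb R^m$ (see [12, 13]).

If $E$ is a closed subspace of $F$, then $Y=\{x\in X:x(s)\in E\text{ a.e.}\}$, with the norm of $X$, is a *section* of $X$. It inherits $(M)$. An *enlargement* of $Y$ is any Banach $M$-space with $(M)$ of which $Y$ is a section.

Let $X_a$ be the closed submodule of those $x\in X$ for which $\|1_Ax\|_X\to0$ as $\mathbb P(A)\to0$. As in [1], $X$ is *regular* if $X_a=X$. It is *quasi-regular* if for every $x\in X$ there are sets $A$ of arbitrarily small probability with $1_{A^c}x\in X_a$. Under $(M)$ this then holds for every $x\in L^0(\Omega,F)$. All Orlicz spaces with a finite-valued Young function are quasi-regular.

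For a Carathéodory function $g:\Omega\times F\to\mathbb R$ we write $g(x)$ for the function $s\mapsto g(s,x(s))$. The *integral functional* $G(x)=\int_\Omega g(x)\,d\mu$ is *defined* at $x$ if $g(x)\in L^1$. For a finite tuple $v=(v_1,\dots,v_d)$ in $X$ put
$$[v]=\Big\{\sum_{j=1}^d\alpha_jv_j:\ \|\alpha_j\|_\infty\le1\Big\},\qquad N(v)=\sup_{x\in[v]}\|x\|_X .$$
If $G$ is defined on $X$, its *summing constant* $\pi(G)\in[0,\infty]$ is the least $C$ such that
$$\sum_{j=1}^d|G(x_j+v_j)-G(x_j)|\le C\,N(v)\qquad(d\in\mathbb N,\ x_j,v_j\in X).\tag{1.1}$$
The case $d=1$ shows that $\operatorname{Lip}(G)\le\pi(G)$.

If $G$ is defined at $x$ and $x+v$, and $A=\{g(x+v)\ge g(x)\}$, then
$$\int_\Omega|g(x+v)-g(x)|\,d\mu=G(x+1_Av)-G(x+1_{A^c}v).\tag{1.2}$$
The two points on the right differ by $\alpha v$, where $|\alpha|=1$.

## 2. Auxiliary lemmas

If $\mu$ is atomless, we fix independent random variables $U_1,U_2,\dots$ on $(\Omega,\mathbb P)$, uniformly distributed in $(0,1)$. The first lemma is a form of Roberts's needle point lemma.

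**LEMMA 2.1.** *Let $\mu$ be atomless, $0<\delta<1$, and let $J\subset(0,1)$ be an interval of length at least $\delta$. There is a bounded Borel function $\rho\ge0$ on $(0,1)$ with integral $1$, vanishing outside a subset of $J$ of length at most $\delta$, such that for every finite family $a_l\ge0$,*
$$\mathbb P\Big\{\sum_la_l\rho(U_l)>(1+\delta)\sum_la_l\Big\}\le\delta .$$

*Proof.* Take an integer $n\ge8\delta^{-3}$. Let $\rho=2^i$ on disjoint subsets of $J$ of length $2^{-i}/n$ $(i=1,\dots,n)$, and $\rho=0$ elsewhere. We may assume that $a_l>0$ and $\sum a_l=1$. For $\xi_l=a_l\rho(U_l)$ we have
$$\mathbb E\min(\xi_l^2,1)=\frac{a_l}n\sum_{i=1}^n\min\big(2^ia_l,(2^ia_l)^{-1}\big)\le\frac{4a_l}n .$$
Hence the probability that some $\xi_l$ exceeds $1$ is at most $4/n$. The sum $\sum\min(\xi_l,1)$ has mean at most $1$ and variance at most $4/n$. By Chebyshev's inequality, the probability in question is at most $4/n+4/(n\delta^2)\le\delta$. ∎

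**LEMMA 2.2.** *Let $X$ satisfy $(M)$ and let $G$ be defined and Lipschitz on $X$. There is a Carathéodory function $p$ on $\Omega\times F$ such that, for almost all $s$, $p(s,\cdot)$ is a seminorm and $|g(s,u)-g(s,u')|\le p(s,u-u')$ for all $u,u'$. Moreover,*
$$\int_\Omega p(x)\,d\mu\le\operatorname{Lip}(G)\|x\|_X,\qquad\sum_j\int_\Omega p(v_j)\,d\mu\le\pi(G)N(v)\qquad(x,v_j\in X).\tag{2.1}$$

*Proof.* Let $(u_i)$ be dense in $F$ and put
$$p_n(s,u)=\sup_i2^n\big|g(s,\omega(s)u_i+2^{-n}u)-g(s,\omega(s)u_i)\big| .$$
By continuity the base point may run over all of $F$, so $p_n\le p_{n+1}$. For $p=\lim p_n$ we get $|g(s,u'+tu)-g(s,u')|\le|t|\,p(s,u)$ for dyadic $t\ne0$, hence for all $t\neq0$. Thus $p(s,u)$ is the supremum of all difference quotients in the direction $u$. In particular, $p(s,\cdot)$ is a lower semicontinuous seminorm with values in $[0,\infty]$.

If $u=x(s)$ and the supremum is restricted to finitely many $i$, it is attained at a base point $\omega u_{i(\cdot)}\in X$. So (1.2) and monotone convergence give (2.1).

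Finally, let $(b_i)$ be dense in the unit ball of $F$. Then $\ell(s):=\sup_{\|u\|\le1}p(s,u)=\sup_ip(s,b_i)$. Taking $x=\omega b_{i(\cdot)}$ in (2.1) gives $\int\omega\ell\,d\mu\le\operatorname{Lip}(G)$. Hence $p(s,\cdot)$ is finite and continuous for almost all $s$. ∎

Let $\Pi:(L^\infty)^*\to L^1$ be the Yosida–Hewitt projection [17]. It has norm one and commutes with multiplication by bounded functions. The next lemma is the usual description of the integral part of a linear functional (cf. Levin [10]).

**LEMMA 2.3.** *Let $X$ satisfy $(M)$ and let $\gamma\in X^*$. There is a weak\* measurable $\zeta:\Omega\to F^*$ such that $\langle\zeta,x\rangle=\Pi(\alpha\mapsto\gamma(\alpha x))$ for every $x\in X$. In particular, $\int|\langle\zeta,x\rangle|\,d\mu\le\sup_{\|\alpha\|_\infty\le1}\gamma(\alpha x)$.*

*Proof.* The operator $Tx=\Pi(\alpha\mapsto\gamma(\alpha x))$ is bounded from $X$ to $L^1$, and $T(\alpha x)=\alpha Tx$. Let $F_0$ be a countable dense $\mathbb Q$-linear subspace of $F$. For finitely many $u_i\in F_0$ of norm at most $1$, the function $\max_i|T(\omega u_i)|=|T(\omega u_{i(\cdot)})|$ has integral at most $\|\gamma\|$. So, outside one null set, $u\mapsto T(\omega u)(s)/\omega(s)$ is $\mathbb Q$-linear and bounded on $F_0$. It extends to some $\zeta(s)\in F^*$.

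The equality $Tx=\langle\zeta,x\rangle$ holds if $x/\omega$ is a simple $F_0$-valued function. By $(M)$ it holds if $x/\omega$ is a uniform limit of such functions. Egorov's theorem and the identity $T(1_Ax)=1_ATx$ give it for all $x\in X$. ∎

## 3. Lipschitz integral functionals on a non-solid enlargement

In this section we assume

$(Q)$ The measure $\mu$ is atomless and separable, and $Y\subset L^0(\Omega,E)$ is a quasi-regular Banach $M$-space with $(M)$.

Separability of $\mu$ makes the metrizable spaces $L^0(\Omega,F)$ separable.

Identify $E$ with $E\times\{0\}$ and put $e=(0,1)\in E\times\mathbb R$. Write $x=\bar x+\hat xe$, where $\bar x$ is $E$-valued and $\hat x$ is scalar. Put
$$Z=Y\oplus L^\infty e,\qquad W=Y_a\oplus L^\infty e .$$
By quasi-regularity, $W$ is dense in $L^0(\Omega,E\times\mathbb R)$.

Call $B\subset W$ *tame* if it is convex, $e\in B$, $\alpha B\subset B$ whenever $\|\alpha\|_\infty\le1$, and $B\subset[u]$ for some finite tuple $u$ in $W$. A tame set is bounded in measure, $\sup_{x\in B}\|\hat x\|_\infty<\infty$, and $\sup_{x\in B}\|1_A\bar x\|_Y\to0$ as $\mathbb P(A)\to0$.

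The following lemma adds to $B$ functions with very small supports, while hardly changing $B\cap Y$.

**LEMMA 3.1.** *Let $B$ be tame, $[v]\subset B$ for $v=(v_1,\dots,v_d)$, and $0<\varepsilon<1$. Put $z_j=v_j+(\varepsilon/d)\sigma_je$, where $\sigma_j=1$ on $\{\hat v_j\ge0\}$ and $\sigma_j=-1$ elsewhere. There are a tame set $B^+\supset B$, a number $\delta>0$, and bounded Borel functions $\rho_1,\dots,\rho_d\ge0$ on $(0,1)$ such that:*

1) *each $\rho_j$ has integral $1$, and the sets $\{\rho_j>0\}$ are disjoint and have total length at most $\varepsilon$;*

2) *$w_l:=\sum_j\rho_j(U_l)z_j\in B^+$ for all $l$, and $1_Ae\in\varepsilon B^+$ whenever $\mathbb P(A)\le\delta$;*

3) *for each $x\in B^+$ there is a set $D$ with $\mathbb P(D)\le\varepsilon$ and $1_{D^c}x\in(1+4\varepsilon)B$, and with $\|1_Dx\|_Y\le\varepsilon$ in case $x\in Y$.*

*Proof.* Put $z_0=e$, $t=\varepsilon/d$, $R_0=1/\varepsilon$ and $H=\sup_{x\in B}\|\hat x\|_\infty$. Note that $|\hat z_j|\ge t$ for $0\le j\le d$.

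*Step 3.1: Choice of the $\rho_j$.* For $\lambda=0,1,\dots,d$ in turn, put
$$Q_\lambda=\max\big(\{2\}\cup\{R_j:j<\lambda\}\big),\qquad\Gamma_\lambda=t^{-1}\Big(H+Q_\lambda\sum_{j=0}^d\|\hat z_j\|_\infty\Big)\ge Q_\lambda .$$
Choose $0<\delta_\lambda\le\varepsilon/(d+1)$ so that
$$\mathbb P(A)\le\delta_\lambda\ \Longrightarrow\ \sup_{x\in B}\|1_A\bar x\|_Y+\Gamma_\lambda\sum_{j=0}^d\|1_A\bar z_j\|_Y\le\frac\varepsilon{d+1}.\tag{3.1}$$
If $\lambda\ge1$, take $\rho_\lambda$ from Lemma 2.1 for $\delta_\lambda$ and the interval $((\lambda-1)/d,\lambda/d)$, and put $R_\lambda=\sup\rho_\lambda$. This gives 1). The order of the choices matters: $\Gamma_\lambda$ does not depend on $\rho_\lambda,\dots,\rho_d$.

*Step 3.2: The set $B^+$.* Let $B^+$ consist of all finite sums
$$x=ax_0+\sum_l\alpha_lw_l+\beta_0e$$
with $x_0\in B$, $a\ge0$, $b:=\sum_l\|\alpha_l\|_\infty\le1-a$, $\|\beta_0\|_\infty\le R_0$ and $\mathbb E|\beta_0|\le\varepsilon\delta_0$. Then
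$$x=ax_0+\sum_{j=0}^d\beta_jz_j,\qquad\beta_j=\sum_l\alpha_l\rho_j(U_l)\quad(j\ge1),\qquad|\beta_j|\le R_j .$$
Hence $B^+$ is tame. It contains $B$, and 2) holds with $\delta=\varepsilon^2\delta_0$.

*Step 3.3: Proof of 3).* Put $D_0=\{|\beta_0|>\varepsilon\}$, $D_j=\{|\beta_j|>(1+\varepsilon)b\}$ for $j\ge1$, and $D=\bigcup_jD_j$. Markov's inequality and Lemma 2.1 give $\mathbb P(D_j)\le\delta_j$, so $\mathbb P(D)\le\varepsilon$. Write
$$x=ax_0+\sum_{j\ge1}\beta_jv_j+\Big(\beta_0+t\sum_{j\ge1}\sigma_j\beta_j\Big)e .$$
It follows that $1_{D^c}x\in aB+(1+\varepsilon)bB+3\varepsilon B\subset(1+4\varepsilon)B$.

Now suppose that $\hat x=0$. The sets $A_\lambda=D_\lambda\setminus\bigcup_{j>\lambda}D_j$ partition $D$. On $A_\lambda$ we have $|\beta_j|\le R_j$ for $j<\lambda$ and $|\beta_j|\le2$ for $j>\lambda$. Thus $|\beta_j|\le Q_\lambda$ there for $j\ne\lambda$. The equation
$$a\hat x_0+\sum_{j=0}^d\beta_j\hat z_j=0$$
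then gives $|\beta_\lambda|\le\Gamma_\lambda$ on $A_\lambda$. Since $x=a\bar x_0+\sum_j\beta_j\bar z_j$, (3.1) yields $\|1_{A_\lambda}x\|_Y\le\varepsilon/(d+1)$. Summing over $\lambda$ completes the proof. ∎

**THEOREM 3.2.** *Assume $(Q)$. There is a quasi-regular enlargement $X\subset L^0(\Omega,E\times\mathbb R)$ of $Y$, regular if $Y$ is regular, with the following property. Let $g:\Omega\times(E\times\mathbb R)\to\mathbb R$ be a Carathéodory function such that $G$ is defined and $C$-Lipschitz on some ball of $X$ of positive radius. Then:*

1) *$G$ is defined and $C$-Lipschitz on all of $X$;*

2) *$\pi(G|_Y)\le C$.*

*Proof.* The space is constructed in Steps 3.4–3.6, and its property is proved in Steps 3.7–3.8.

*Step 3.4: An increasing sequence of tame sets.* For each $d$ choose a countable set which is dense in measure in $\{y\in Y_a^d:N(y)\le1\}$. List all these tuples in a sequence $y^1,y^2,\dots$ in which each occurs infinitely often. Split $\mathbb N$ into infinite sets $\mathbb N_{k,i}$ $(k\ge0,\ i\ge1)$ with $\min\mathbb N_{k,i}>k$. Put $\theta_n=1-2^{-n}$, $\varepsilon_n=2^{-n}/5$ and $B_0=[e]$.

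Whenever $B_k$ has been constructed, choose tuples $v^{k,i}$ $(i\ge1)$ with $[v^{k,i}]\subset B_k$ which, for every $d$, are dense in measure among all $d$-tuples with this property. For $n\in\mathbb N_{k,i}$ apply Lemma 3.1 to
$$B=\operatorname{co}\big(B_{n-1}\cup\theta_{n-1}[y^n]\big),\qquad v=v^{k,i},\qquad\varepsilon=\varepsilon_n,$$
and put $B_n=B^+$.

We claim that
$$\|y\|_Y\le\theta_n\qquad(y\in B_n\cap Y).\tag{3.2}$$
This is clear for $n=0$. If it holds for $n-1$, then the elements of $B\cap Y$ have norm at most $\theta_{n-1}$, because $[y^n]$ lies in the unit ball of $Y$. By Lemma 3.1/3), those of $B_n\cap Y$ have norm at most $(1+4\varepsilon_n)\theta_{n-1}+\varepsilon_n\le\theta_n$.

*Step 3.5: A norm on $Z$.* Put $B_\infty=\bigcup_nB_n$ and
$$\|x\|=\inf\{\|y\|_Y+\tau:\ y\in Y,\ \tau\ge0,\ x-y\in\tau B_\infty\}\qquad(x\in Z).$$
This is a finite seminorm with $\|\alpha x\|\le\|\alpha\|_\infty\|x\|$ and $\|e\|\le1$. By (3.2) it agrees with $\|\cdot\|_Y$ on $Y$. By Lemma 3.1/2),
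$$\|1_Ae\|\to0\quad\text{as }\mathbb P(A)\to0 .\tag{3.3}$$

Let $C_n$ be the convex hull of $B_n$ and the unit ball of $Y$. Each $C_n$ is bounded in measure, and $\bigcup_nC_n$ contains $\{\|x\|<1\}$. By Lemma 3.1/3), every $x\in C_n$ agrees with an element of $(1+4\varepsilon_n)C_{n-1}$ outside a set of probability at most $\varepsilon_n$. Iterating, for $k<n$ it agrees with an element of $3C_k$ outside a set of probability at most $2^{-k}$. Hence $\bigcup_nC_n$ is bounded in measure. So $\|\cdot\|$ is a norm, and the inclusion of $Z$ in $L^0$ is continuous.

*Step 3.6: The completion.* The inclusion extends to a continuous linear map $J$ from the completion of $Z$ into $L^0(\Omega,E\times\mathbb R)$, commuting with multiplication by $L^\infty$. We claim that $x\in Y$ whenever the last coordinate of $Jx$ vanishes.

Let $x_n\in Z$ converge to $x$, so that $\hat x_n\to0$ in measure. For $\eta>0$ put $A_k=\{|\hat x_k|>\eta\}$ and $y=1_{A_k^c}\bar x_k+1_{A_k}\bar x_n\in Y$. Then
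$$x_n-y=1_{A_k^c}(x_n-x_k)+1_{A_k^c}\hat x_ke+1_{A_k}\hat x_ne .$$
Therefore
$$\operatorname{dist}(x_n,Y)\le\|x_n-x_k\|+\eta+\|\hat x_n\|_\infty\|1_{A_k}e\| .$$
Let $k\to\infty$, using (3.3), and then $\eta\to0$. We get $\operatorname{dist}(x_n,Y)\le\|x_n-x\|\to0$. As $Y$ is complete, the claim follows.

Thus $J$ is injective, and its range $X$, with the transported norm, is a Banach $M$-space with section $Y$. It satisfies $(M)$ with $\frac12\min(\omega,1)$ in place of $\omega$, for the maximum norm on $E\times\mathbb R$. By (3.3), $W\subset X_a$, so $X$ is quasi-regular. If $Y$ is regular, then $W=Z$ is dense in $X$, so $X$ is regular.

*Step 3.7: The basic inequality.* For $d$-tuples $x,v$ of measurable functions put
$$\Delta(x,v)=\sum_{j=1}^d\int_\Omega|g(x_j+v_j)-g(x_j)|\,d\mu .$$
By Fatou's lemma, $\Delta$ is lower semicontinuous under convergence in measure. We claim that
$$\Delta(x,Tv)\le CT\tag{3.4}$$
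for all $T>0$, all measurable tuples $x$, and all $v$ with $[v]\subset B_k$ for some $k$.

This claim is invariant under replacing $g(s,u)$ by $g(s,x_0(s)+u)$. So we may assume that the given ball is $B_X(0,r)$. By lower semicontinuity we may also assume that $x_j\in W$ and $v=v^{k,i}$.

Take $n\in\mathbb N_{k,i}$ and the objects $z_j,\rho_j,w_l$ of the $n$-th application of Lemma 3.1. Then $\|w_l\|\le1$. For fixed $l$ the sets $S_j=\{\rho_j(U_l)>0\}$ are disjoint and have probability at most $\varepsilon_n$. Put
$$x^h=\sum_j1_{S_j}(x_j+hz_j)\qquad(0\le h\le T).$$
We have
$$\|x^h\|\le\sum_j\big(\|1_{S_j}x_j\|+T\|1_{S_j}v_j\|\big)+T\varepsilon_n .$$
Since $W\subset X_a$, this is at most $r/2$ for all $h$ and $l$, once $n$ is large. So (1.2) gives
$$\int_\Omega|g(x^h+\tau w_l)-g(x^h)|\,d\mu\le C\tau\qquad(0<\tau\le r/2).$$

Put $\varphi_j(s,h)=g(s,x_j(s)+hz_j(s))$. On $S_j$ the last integrand equals $|\varphi_j(s,h+\tau\rho_j(U_l))-\varphi_j(s,h)|$. Integration in $h$ yields
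$$\sum_j\int_\Omega\Big|\frac1\tau\int_0^T\big(\varphi_j(s,h+\tau\rho_j(U_l))-\varphi_j(s,h)\big)\,dh\Big|\,d\mu\le CT .$$
Since $\varphi_j(s,\cdot)$ is continuous, the expression inside the modulus tends to $\rho_j(U_l)(\varphi_j(s,T)-\varphi_j(s,0))$ as $\tau\to0$. By Fatou's lemma,
$$\sum_j\int_\Omega\rho_j(U_l)\,|g(x_j+Tz_j)-g(x_j)|\,d\mu\le CT\qquad(l\in\mathbb N).$$

Now average over $l=1,\dots,q$ and let $q\to\infty$. By the strong law of large numbers, the averages of $\rho_j(U_l)$ tend to $1$ a.e. Hence $\Delta(x,Tz)\le CT$. Finally, $z_j\to v_j$ uniformly as $n\to\infty$ in $\mathbb N_{k,i}$, and (3.4) follows.

*Step 3.8: Conclusion.* Inequality (3.4) applies to $v=\theta_{n-1}y^n$. By lower semicontinuity it holds for all tuples in $Y_a$ with $N(v)\le1$. By quasi-regularity it then holds for all such tuples in $Y$. Thus
$$\Delta(x,v)\le C\,N(v)\qquad(v\in Y^d,\ x\text{ measurable}).\tag{3.5}$$
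Let $d=1$ and $v=y+\tau b$ with $y\in Y$, $b\in B_\infty$. By (3.4) and (3.5),
$$\Delta(x,v)\le\Delta(x,y)+\Delta(x+y,\tau b)\le C(\|y\|_Y+\tau).$$
Hence $\Delta(x,v)\le C\|v\|$ for $v\in Z$, and by lower semicontinuity for $v\in X$. As $G$ is defined at one point of $X$, assertion 1) follows. Then (3.5) gives 2). ∎

**COROLLARY 3.3** (of Theorem 3.2). *For $X$, $g$ and $C$ as in Theorem 3.2, there is a multifunction $\mathbf a$ with weak\* compact balanced convex values such that*
$$\partial_Cg(s,u)\subset\mathbf a(s)\quad\text{for almost all }s\text{ and all }u\in E\times\mathbb R,$$
*and every weak\* measurable selection of $\mathbf a$ has norm at most $C$ in the associate space $X'$.*

*Proof.* Take $p$ from Lemma 2.2 and put $\mathbf a(s)=\{\xi:\langle\xi,\cdot\rangle\le p(s,\cdot)\}$. ∎

**REMARK 3.4.** If $\dim E<\infty$, then $X$ is one of the spaces covered by [13, Theorems 3.2–3.3]. On this space, whenever those theorems apply and $G$ is finite at one point, $\partial_Cg$ also has a majorant independent of $u$. If $\dim E=\infty$, we do not claim the inclusion of $X$ in a weighted $L^1$-space which is part of $(M_\infty)$ in [13].

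## 4. Extension of Lipschitz integral functionals to Banach $M$-spaces

We now show that Theorem 3.2/2) is the only obstruction to extension. Theorems 4.1–4.2 do not require $(Q)$.

**THEOREM 4.1.** *Let $X\subset L^0(\Omega,F)$ satisfy $(M)$, let $Y\subset L^0(\Omega,E)$ be a section of $X$, and let $G$ be an integral functional defined on $Y$ with $\pi(G)<\infty$. Then $G$ extends to an integral functional $\widetilde G$ on $X$ with $\operatorname{Lip}(\widetilde G)\le\pi(G)$.*

*Proof.* Take $p$ from Lemma 2.2 for $G$ on $Y$, and let $(u_j)$ be dense in $E$.

*Step 4.1: Linear minorants of $p$.* The functional $P(y)=\int p(y)\,d\mu$ is a continuous seminorm on $Y$. Choose $\gamma_j\in Y^*$ with $\gamma_j\le P$ and $\gamma_j(\omega u_j)=P(\omega u_j)$. By (2.1),
$$\sum_j\gamma_j(v_j)\le\pi(G)N(v)\tag{4.1}$$
for finitely supported sequences $v$ in $Y$. Now $N$ is a norm on the finitely supported sequences in $X$. By the Hahn–Banach theorem, the $\gamma_j$ extend to $X$ so that (4.1) remains true.

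Let $\zeta_j$ correspond to $\gamma_j$ by Lemma 2.3. For $y\in Y$ we have $|\gamma_j(\alpha y)|\le\int|\alpha|\,p(y)\,d\mu$. So $\alpha\mapsto\gamma_j(\alpha y)$ has an integrable density bounded by $p(y)$, and this density is $\langle\zeta_j,y\rangle$. Taking $y=\omega u_j$, we obtain $\langle\zeta_j(s),u_j\rangle=p(s,u_j)$ a.e.

*Step 4.2: A seminorm on $F$.* Put $q(s,u)=\sup_j|\langle\zeta_j(s),u\rangle|$. Given $x\in X$ and $d$, partition $\Omega$ into sets $A_j$ on which $\max_{i\le d}|\langle\zeta_i,x\rangle|$ is attained at $i=j$. Lemma 2.3 and (4.1) give
$$\int_\Omega\max_{j\le d}|\langle\zeta_j,x\rangle|\,d\mu\le\sup_{\|\alpha_j\|_\infty\le1}\sum_{j\le d}\gamma_j(\alpha_j1_{A_j}x)\le\pi(G)\|x\|_X .$$
Hence $\int q(x)\,d\mu\le\pi(G)\|x\|_X$. As at the end of the proof of Lemma 2.2, $q(s,\cdot)$ is a continuous seminorm for almost all $s$. By Step 4.1 and density, $q(s,\cdot)\ge p(s,\cdot)$ on $E$.

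*Step 4.3: The integrand.* Following McShane [11], put
$$\tilde g(s,u)=\inf_j\{g(s,u_j)+q(s,u-u_j)\}.$$
This is a Carathéodory function. For almost all $s$ it equals $g$ on $E$ and satisfies $|\tilde g(s,u)-\tilde g(s,u')|\le q(s,u-u')$. Step 4.2 completes the proof. ∎

Recall that the $1$-summing norm $\pi_1(E)$ of the identity of $E$ is the least $c\in[0,\infty]$ such that $\sum\|u_j\|\le c\max_\pm\|\sum\pm u_j\|$ for all finite families in $E$. An Auerbach basis shows that $\pi_1(E)\le\dim E$. The Dvoretzky–Rogers theorem says that $\pi_1(E)=\infty$ if $\dim E=\infty$ (see [4]).

**THEOREM 4.2.** *If $\dim E=k<\infty$ and $Y\subset L^0(\Omega,E)$ satisfies $(M)$, then $\pi(G)\le k\operatorname{Lip}(G)$ for every Lipschitz integral functional $G$ on $Y$.*

*Proof.* Apply the bound $\pi_1\le k$ to the quotient of $E$ by the kernel of $p(s,\cdot)$. For any tuple $v$ in $Y$ it gives measurable signs $\alpha_j$ with $\sum_jp(v_j)\le k\,p(\sum_j\alpha_jv_j)$ a.e. Integrate and use the first inequality in (2.1). ∎

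**COROLLARY 4.3** (of Theorems 3.2, 4.1, 4.2). *Assume $(Q)$ and let $X$ be the space of Theorem 3.2. For an integral functional $G$ defined on $Y$ and $0\le C<\infty$, the following are equivalent:*

1) *$\pi(G)\le C$;*

2) *$G$ extends to a $C$-Lipschitz integral functional on every enlargement of $Y$;*

3) *for some $r>0$, an integral functional which is defined and $C$-Lipschitz on $B_X(0,r)$ agrees with $G$ on $B_Y(0,r)$.*

*If $\dim E<\infty$, these conditions hold for some $C$ if and only if $G$ is globally Lipschitz on $Y$.*

*Proof.* Theorem 4.1 gives 1)⇒2), and 2)⇒3) is trivial. Let $\widetilde G$ be as in 3). By Theorem 3.2 it is defined on $X$, and $\pi(\widetilde G|_Y)\le C$. It remains to see that $\widetilde G=G$ on $Y$.

Each $y\in Y_a$ is a finite sum of disjointly supported elements of $B_Y(0,r)$. Both $G-G(0)$ and $\widetilde G-\widetilde G(0)$ are additive on such sums, so $\widetilde G=G$ on $Y_a$. For any $y\in Y$, both functionals converge along $1_{A^c}y$ to their values at $y$ as $\mathbb P(A)\to0$. Quasi-regularity gives the equality on $Y$. The last assertion follows from Theorem 4.2. ∎

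## 5. Extension of Lipschitz integral functionals from Köthe–Bochner spaces

In this section $\mu$ is atomless and separable, $E\ne\{0\}$, and $K$ is a quasi-regular Köthe space with support $\Omega$. Then $Y=K(E)$ satisfies $(Q)$. Let $X$ be the space of Theorem 3.2.

**COROLLARY 5.1** (of Corollary 4.3). *If $\dim E<\infty$, every $L$-Lipschitz integral functional on $K(E)$ has a $\pi_1(E)L$-Lipschitz integral extension to every enlargement. The factor $\pi_1(E)$ is best possible already for $X$. If $\dim E=\infty$, there is a convex Lipschitz integral functional on $K(E)$ with no integral extension to $X$ that is Lipschitz near zero.*

*Proof.* Let $G$ be $L$-Lipschitz, and take $p,\ell,b_i$ from the proof of Lemma 2.2. Using $x=fb_{i(\cdot)}$ in (2.1), we get $\int\ell f\,d\mu\le L\|f\|_K$ for $f\in K_+$. Hence
$$\sum_j\int p(v_j)\,d\mu\le\pi_1(E)\int\ell\,\max_\pm\Big\|\sum_j\pm v_j(s)\Big\|_E\,d\mu\le\pi_1(E)\,L\,N(v).$$
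So $\pi(G)\le\pi_1(E)L$.

Conversely, take $\kappa\ge0$ of norm one in $K'$ and put $G(y)=\int\kappa(s)\|y(s)\|_E\,d\mu$. Then $\operatorname{Lip}(G)\le1$. For $v_j=fu_j$ with $f\in K_+$ and $u_j\in E$,
$$\sum_jG(v_j)=\int\kappa f\,d\mu\ \sum_j\|u_j\|,\qquad N(v)=\|f\|_K\max_\pm\Big\|\sum_j\pm u_j\Big\| .$$
Thus $\pi(G)\ge\pi_1(E)$. Now apply Corollary 4.3. ∎

**COROLLARY 5.2.** *Let $m\ge2$. Every $L$-Lipschitz integral functional on a section of a Banach $M$-space in $L^0(\Omega,\mathbb R^m)$ with $(M)$ has an $(m-1)L$-Lipschitz integral extension to that space. The factor $m-1$ cannot be lowered, even for the section $L^2(\ell_\infty^{m-1})$ of a regular space.*

*Proof.* For a proper section use Theorems 4.1–4.2. The unit vectors show that $\pi_1(\ell_\infty^{m-1})=m-1$, so sharpness follows from Corollary 5.1. ∎

For example, let $\Omega$ be a bounded plane domain and $\Phi_0(\alpha)=\exp(\alpha^2)-1$, as in the application described in [13]. Then $L^{\Phi_0}$ is a section of a Banach $M$-space of $\mathbb R^2$-valued functions on which every locally Lipschitz integral functional is globally Lipschitz. The functional $\int y^2\,d\mu$ is Lipschitz on each ball of $L^{\Phi_0}$, but it has no integral extension to that space which is Lipschitz near zero.

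**REMARK 5.3.** Theorem 3.2 clearly fails if $\Omega$ is a single atom. Quasi-regularity cannot be omitted either. Let $\mu$ be finite and let $X$ be any enlargement of $Y=L^\infty$. Define $P(x)\in L^\infty$ as the essential infimum of $\sum_i\|1_{A_i}x\|_X1_{A_i}$ over finite partitions $(A_i)$ of $\Omega$. Then $P$ is sublinear and $P(y)=|y|$ on $Y$.

The Hahn–Banach–Kantorovich theorem extends the identity of $L^\infty$ to a linear map $T:X\to L^\infty$ with $|Tx|\le P(x)$. Since $P(1_Ax)$ vanishes off $A$, the map $T$ commutes with $L^\infty$. By Lemma 2.3 for $\gamma(x)=\int Tx\,d\mu$, we have $Tx=\langle\zeta,x\rangle$ for some $\zeta$. The integral functional $\int\langle\zeta,x\rangle^2\,d\mu$ is Lipschitz on each ball of $X$, but not globally.

## 6. Extension of Lipschitz integral functionals in non-solid generalized Orlicz spaces

Let $\mu$ be atomless. Let $M:\Omega\times\mathbb R^m\to[0,\infty)$ be a Carathéodory function such that, for almost all $s$, $M(s,\cdot)$ is convex and even, vanishes at $0$, and has a bounded zero set. Put $I(x)=\int M(x)\,d\mu$. Let $X=L^M(\Omega,\mathbb R^m)$ carry the Luxemburg norm, and let $Y$ be its section by a subspace $E$. For these spaces, local extension is always possible, with a constant independent of $m$.

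**THEOREM 6.1.** *Let $L,R>0$ and let the integral functional $G$ be defined and $L$-Lipschitz on $B_Y(0,R)$. Then its integrand has a Carathéodory extension $\tilde g$ to $\Omega\times\mathbb R^m$ such that, for distinct $x,z\in X$,*
$$\int_\Omega|\tilde g(x)-\tilde g(z)|\,d\mu\le12L\big(3+I(2x/R)+I(2z/R)\big)\|x-z\|_X .$$
*In particular, $\widetilde G$ is $60L$-Lipschitz on $B_X(0,R/2)$. It is Lipschitz on each ball if $I$ is bounded on each ball.*

*Proof.* Rescaling $M$, we may assume that $R=1$. We suppress $s$. For $t>0$ let $\|\cdot\|_t$ be the norm on $\mathbb R^m$ with unit ball $\{M\le t\}$. By convexity, $\|u\|_t$ is nonincreasing in $t$, while $t\|u\|_t$ is nondecreasing. Moreover $t\|u\|_t\le t+M(u)$, and $\|u\|_t=1$ if $M(u)=t$.

*Step 6.1: A growth condition.* We use the splitting argument of Krasnosel'skii (cf. [1]). Let $a_0(s)\ge0$ be the supremum of
$$\psi=\frac{|g(u+\tau v)-g(u)|}{L\tau}-t-M(v)$$
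over $u,v\in E$ and $\tau,t>0$ with $M(u)<t$ and $M(u+\tau v)<t$. A countable dense set of parameters, with $\tau$ rational, gives the same supremum.

We claim that $\int a_0\,d\mu\le1$. By monotone convergence it suffices to prove $\int_A\psi\,d\mu\le1$ when the parameters are admissible simple functions on $A$, $\tau$ is rational, and $c:=\int_A(t+M(v))\,d\mu<\infty$.

The values of $\tau$ are integer multiples of some $\tau_0$. Divide $[u,u+\tau v]$ into steps $\tau_0v$ and keep a step on which the increment of $g$ has the largest modulus. This preserves admissibility and does not decrease $\psi$. So we may take $\tau$ constant.

Split $A$ into $n=\lfloor c\rfloor+1$ sets $A_i$ with $\int_{A_i}(t+M(v))\,d\mu\le1$. Then $1_{A_i}v$ and all points $1_{A_i}u+\tau1_Sv$ with $S\subset A_i$ lie in the unit ball of $Y$. By (1.2), $\int_{A_i}|g(u+\tau v)-g(u)|\,d\mu\le L\tau$. Hence $\int_A\psi\,d\mu\le n-c\le1$, as claimed.

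Choose a measurable $a\ge a_0$ with $a>0$ and $\int a\,d\mu\le2$. Taking $\tau=\|u-u'\|_t$, we obtain for almost all $s$
$$|g(u)-g(u')|\le3Lt\|u-u'\|_t\qquad(t\ge a;\ u,u'\in E;\ M(u),M(u')\le t).\tag{6.1}$$

*Step 6.2: A metric on $\mathbb R^m$.* Put $\phi_t(u)=(\|u\|_t-\frac12)^+$ and
$$d(u,u')=\max\Big\{a\|u-u'\|_a,\ \sup_{t>a}\,t\min\big(\|u-u'\|_t,\ \phi_t(u)+\phi_t(u')\big)\Big\}.$$
Each minimum is a pseudometric, because $\phi_t$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_t$. The supremum may be taken over rational $t$, so $d$ is measurable in $s$.

If $t\ge a$ and $M(2u),M(2u')\le t$, all terms with parameter at least $t$ in the supremum vanish. Hence
$$d(u,u')\le t\|u-u'\|_t .\tag{6.2}$$

For $u,u'\in E$ put $t=\max(a,M(u),M(u'))$. If $t>a$, then $\phi_t(u)+\phi_t(u')\ge\frac12\ge\frac14\|u-u'\|_t$. Whether $t=a$ or $t>a$, we get $d(u,u')\ge\frac t4\|u-u'\|_t$. So (6.1) gives $|g(u)-g(u')|\le12L\,d(u,u')$.

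*Step 6.3: The extension.* With $(u_j)$ dense in $E$, put $\tilde g(u)=\inf_j\{g(u_j)+12L\,d(u,u_j)\}$. This is a Carathéodory extension of $g$ which is $12L$-Lipschitz for $d$. Apply (6.2) with $t=a+M(2x)+M(2z)$, and put $v=(x-z)/\|x-z\|_X$. Then
$$|\tilde g(x)-\tilde g(z)|\le12L\,(t+M(v))\,\|x-z\|_X\quad\text{a.e.}$$
Since $I(v)\le1$, integration completes the proof. ∎
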